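\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Global Stability under Impulsive Releases:\\ A Correction and a Short Proof for a Species Competition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns a model in which a species $S_2$ is released periodically to displace a competitor $S_1$ that has an Allee effect. The main theorem of Alves, Oliva and Schaerer (arXiv:2502.01879) asserts that the $S_1$-free periodic solution $(0,\overline S_2)$ is globally asymptotically stable whenever $\overline S_2$ stays above a constant $K_1$. We show that this is false: for every admissible parameter set, some release schedules meet the condition and make the solution unstable. We then give a short, self-contained proof of a corrected theorem, in which the mean of $\overline S_2$ is required to lie between two explicit constants. Under one inequality on the parameters, satisfied by the data of that paper, the upper constant is sharp and the release sizes that give global stability form a nonempty bounded interval for every period.
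\end{abstract}

\section{Introduction}

An unwanted population can sometimes be removed by introducing a competitor. A familiar case is the replacement of wild \emph{Aedes aegypti} mosquitoes by mosquitoes carrying \emph{Wolbachia}, for which competition models were developed in \cite{Campo1,Campo2}. Since releases take place in batches, impulsive differential equations are a natural way to describe such programs. They have been used to study both the eradication of pests \cite{MG} and the persistence of interacting species \cite{CMP}.

Alves, Oliva and Schaerer \cite{AOS} added periodic releases of a species $S_2$ to a competition model in which the resident $S_1$ has an Allee effect. Their main result \cite[Theorem 6]{AOS} states that the $S_1$-free periodic solution $(0,\overline S_2)$ is globally asymptotically stable if
\begin{equation}\label{eq:old}
\overline S_2(t)>K_1\quad\text{for all }t\ge0,
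\end{equation}
where $K_1$ is a parameter related to the carrying capacity of $S_1$.

\emph{That statement is false, so we cannot prove it as it stands.} It fails in two independent ways, even for the parameter values of \cite{AOS}. Large releases make $(0,\overline S_2)$ unstable (Corollary~\ref{cor:false} and Example~\ref{ex:1}). Small, frequent releases can satisfy \eqref{eq:old} and still leave $S_1$ far above its Allee threshold forever (Example~\ref{ex:2}).

In this note we prove the same conclusion, for the same model and all nonnegative initial data, under a corrected hypothesis. In the notation of Section~\ref{sec:model}, let $K_*$ be the carrying capacity of $S_1$, let $m$ be the mean of $\overline S_2$, and let $L=K_1(\psi_1+\delta_1)/r_1$. When $\delta_1K_1\ge r_1K_0$, Theorem~\ref{thm:main} gives global asymptotic stability for
\[
K_*<m\le L .
\]
For the other parameters it does so with a smaller explicit upper bound, and the range may then be empty. For all parameters, $m>L$ implies instability.

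The proof rests on one observation: in the long run, $S_2$ averages at most $m$, while $S_1+S_2$ averages at least $m$. The second bound brings $S_1$ below $K_0$, and the first takes it from there to zero. The proof needs no comparison theorem for impulsive systems, no Floquet theory, and no prior knowledge that $\overline S_2$ attracts the solutions with $S_1=0$.

The closest earlier method is that of Mailleret and Grognard \cite[Theorem 1]{MG}. For a prey equation $x'=f(x)-g(x)y$ with $g>0$, they follow a primitive of $1/g$ along solutions and average over a period. We borrow this device. Here $g$ changes sign, which is why two bounds on $m$ appear. The logarithm of a ratio of solutions is a classical tool for periodic competition systems \cite{Gop}, and computing a mean from a logarithmic derivative is also standard; see \cite[Lemma 4.2]{CMP}. We know of no earlier correction of \cite[Theorem 6]{AOS}.

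Section~\ref{sec:model} recalls the model. Section~\ref{sec:dyn} proves the corrected theorem, refutes the original one, and converts the new condition into release sizes. Section~\ref{sec:num} applies the results to the data of \cite{AOS}, and Section~\ref{sec:final} discusses their scope. Two auxiliary proofs are given in the appendices.

\section{Model Formulation}\label{sec:model}

The system studied in \cite{AOS} is
\begin{equation}\label{eq:model}
\begin{aligned}
&\begin{cases}
S_1'=S_1\Big(\psi_1-\dfrac{r_1}{K_1}(S_1+S_2)\Big)\Big(\dfrac{S_1}{K_0}-1\Big)-\delta_1S_1,\\[2mm]
S_2'=S_2\Big(\psi_2-\dfrac{r_2}{K_2}(S_1+S_2)\Big)-\delta_2S_2,
\end{cases}&&t\ne k\tau,\\[1mm]
&\ S_1(k\tau^+)=S_1(k\tau),\qquad S_2(k\tau^+)=S_2(k\tau)+u,&&k=0,1,2,\dots,
\end{aligned}
\end{equation}
with $S_1(0),S_2(0)\ge0$. Here $\tau>0$ is the period and $u>0$ is the release size. The size is written $u_k$ in \cite{AOS}, but a $\tau$-periodic solution can exist only if it is independent of $k$.

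The birth rates $\psi_i$, the death rates $\delta_i$ and the growth rates $r_i=\psi_i-\delta_i$ are positive. Let $K_b<K_*$ be the two roots of
\[
\Big(\psi_1-\frac{r_1}{K_1}x\Big)\Big(\frac{x}{K_0}-1\Big)=\delta_1 .
\]
They are the Allee threshold and the carrying capacity of $S_1$. We call the parameters \emph{admissible} if they satisfy the standing assumptions of \cite{AOS}:
\[
\psi_2<\psi_1,\qquad \delta_2>\delta_1,\qquad 0<K_0<K_b<K_2<K_1<K_* .
\]
This is assumed throughout. We use the abbreviations
\[
a=\frac{r_1}{K_1},\qquad b=\frac{r_2}{K_2},\qquad d=\frac{\delta_1K_1}{r_1},\qquad L=K_1+2d=\frac{K_1(\psi_1+\delta_1)}{r_1},
\]
and in computations we write $x=S_1$, $y=S_2$ and $\bar y=\overline S_2$.

\section{Model Dynamics Analysis}\label{sec:dyn}

We first put the equation for $S_1$ in a form that can be averaged. We then estimate the averages and deduce the stability theorem.

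\subsection{Basic concepts}

\begin{definition}
A periodic solution $(0,\overline S_2)$ is \emph{globally asymptotically stable} if it is Lyapunov stable and every solution with nonnegative initial data satisfies $S_1(t)\to0$ and $S_2(t)-\overline S_2(t)\to0$ as $t\to\infty$.
\end{definition}

For $x\ne K_0$, the first equation of \eqref{eq:model} reads
\[
x'=ax\Big(1-\frac{x}{K_0}\Big)\big(x+y-H(x)\big),\qquad H(x)=L+\frac{d\,x}{K_0-x}.
\]
Hence, as long as $x\notin\{0,K_0\}$,
\begin{equation}\label{eq:G}
\big(G(x)\big)'=x+y-H(x),\qquad G(x)=\frac1a\ln\frac{x}{|K_0-x|},
\end{equation}
where the prime denotes the time derivative.

The function $H$ increases on $[0,K_0)$ and on $(K_0,\infty)$. It satisfies $H(K_*)=K_*$, and $H(x)<x$ for $x>K_*$. Since $H<L-d$ on $(K_0,\infty)$, we have $K_*<L-d$. The function $G$ is an increasing bijection from $(0,K_0)$ onto $\mathbb R$, and a decreasing bijection from $(K_0,\infty)$ onto $(0,\infty)$.

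\subsection{Behavior of the solutions}

\begin{proposition}\label{prop:basic}
Every solution of \eqref{eq:model} exists for all $t\ge0$ and is bounded, with $S_2(t)>0$ for $t>0$. The component $S_1$ is either always zero or always positive, and $\limsup_{t\to\infty}S_1(t)\le K_*$. If $S_1(s)\le K_0$, then $S_1(t)<K_0$ for all $t>s$.
\end{proposition}

\begin{proof}
The vector field is polynomial and leaves both axes invariant, which gives local existence, uniqueness and the signs. At $x=K_0$ we have $x'=-\delta_1K_0<0$. For $x\ge K_0$, dropping $y$ gives
\[
x'\le-\frac a{K_0}\,x(x-K_b)(x-K_*).
\]
Thus the region $x\le K_*$ is forward invariant, $x$ is bounded, and $\limsup x\le K_*$. Finally, $(1/y)'\ge b-r_2/y$ between releases. So $y\le\max\{y(k\tau^+),K_2\}$ on $(k\tau,(k+1)\tau]$, and $y((k+1)\tau)\le K_2/(1-e^{-r_2\tau})$. These bounds give global existence.
\end{proof}

The periodic solution was found in \cite[Theorem 3]{AOS}. It is convenient to describe it through its mean.

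\begin{proposition}\label{prop:per}
System \eqref{eq:model} has exactly one $\tau$-periodic solution of the form $(0,\overline S_2)$. In each period, $\overline S_2$ decreases from $Z+u$ to a value $Z>K_2$. Its mean $m=\frac1\tau\int_0^\tau\overline S_2$ satisfies
\begin{equation}\label{eq:R}
Z=K_2\,\frac{1-e^{-b\tau m}}{1-e^{-r_2\tau}},\qquad
u=R_\tau(m):=K_2\,\frac{\big(e^{b\tau(m-K_2)}-1\big)\big(1-e^{-b\tau m}\big)}{1-e^{-r_2\tau}},
\end{equation}
and $R_\tau$ is an increasing bijection from $(K_2,\infty)$ onto $(0,\infty)$.
\end{proposition}

The short computation is in Appendix~\ref{app:A}. The next lemma is the heart of the argument.

\begin{lemma}\label{lem:avg}
For every solution of \eqref{eq:model},
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}\frac1t\int_0^t(S_1+S_2)\ge m
\end{equation}
and
\begin{equation}\label{eq:upper}
\int_s^t(S_2-m)\le C:=u\tau+\frac1b\left|\ln\frac{S_2(0)+u}{Z+u}\right|\qquad\text{for all }0\le s\le t .
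\end{equation}
\end{lemma}

\begin{proof}
For $t>0$ put $v=\ln(y/\bar y)$ and $v_\pm=\max\{\pm v,0\}$. A release replaces $y/\bar y$ by $(y+u)/(\bar y+u)$, which lies between $y/\bar y$ and $1$. So neither $v_+$ nor $v_-$ jumps upward. Between releases $v'=-b(x+y-\bar y)$, and $v$ has the sign of $y-\bar y$. Considering each sign in turn, we get, almost everywhere,
\[
v_-'\le b(x+y-\bar y),\qquad v_+'\le b\min\{\bar y-y,\,0\}.
\]
In particular, $v_+$ is nonincreasing. Integrating and using $v_\pm\ge0$ gives
\[
\int_0^t(x+y-\bar y)\ge-\frac{v_-(0^+)}b,\qquad \int_s^t(y-\bar y)\le\frac{v_+(0^+)}b .
\]
Both claims follow, because $\bar y-m$ has mean zero and $|\bar y-m|\le u$, so that $\big|\int_s^t(\bar y-m)\big|\le u\tau$.
\end{proof}

\subsection{Stability of the $S_1$-free periodic solution}

\begin{theorem}\label{thm:main}
Let the parameters be admissible, let $u,\tau>0$, and let $m$ be the mean of $\overline S_2$.
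\begin{itemize}
\item[\rm(a)] The solution $(0,\overline S_2)$ is globally asymptotically stable if $m>K_*$ and
\begin{equation}\label{eq:new}
\begin{cases}
m\le L&\text{when }d\ge K_0,\\
m<L-\big(\sqrt{K_0}-\sqrt d\,\big)^2&\text{when }d<K_0 .
\end{cases}
\end{equation}
\item[\rm(b)] If $m>L$, it is unstable, and every solution with $S_1(0)>0$ satisfies
\[
\limsup_{t\to\infty}S_1(t)\ge\frac{K_0(m-L)}{m-L+d}>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) \emph{Step 1: $m>K_*$ forces $x$ below $K_0$.} Otherwise $x>K_0$ for all time, by Proposition~\ref{prop:basic}, and then $\limsup H(x)\le H(K_*)=K_*$. By \eqref{eq:G} and \eqref{eq:lower},
\[
\liminf_{t\to\infty}\frac{G(x(t))}t\ge m-K_*>0 .
\]
So $G(x)\to\infty$, that is, $x\to K_0$. Since $y$ is bounded, \eqref{eq:model} then gives $x'\to-\delta_1K_0<0$, which is absurd.

\emph{Step 2: below $K_0$, condition \eqref{eq:new} forces $x\to0$.} For $0<x<K_0$,
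\[
H(x)-x-L=\frac{x(d-K_0+x)}{K_0-x}=(K_0-x)+\frac{dK_0}{K_0-x}-K_0-d .
\]
The middle expression is positive if $d\ge K_0$. The last is always at least $-(\sqrt{K_0}-\sqrt d)^2$, by the arithmetic--geometric mean inequality. So \eqref{eq:new} makes $p(x)=H(x)-x-m$ positive on $(0,K_0)$. Moreover, $p(x)\to\infty$ as $x\uparrow K_0$.

The case $x\equiv0$ is trivial, so let $0<x(s)<K_0$. By \eqref{eq:G} and \eqref{eq:upper},
\begin{equation}\label{eq:key}
G(x(t))+\int_s^tp(x)\le G(x(s))+C\qquad(t\ge s).
\end{equation}
If $x$ stayed away from $0$, the left side would tend to $+\infty$. Hence $G(x(s))$ takes arbitrarily negative values as $s$ varies. By \eqref{eq:key} again, $G(x(t))\to-\infty$, that is, $x\to0$. Taking $s=0$ in \eqref{eq:key} also shows that $\sup_{t\ge0}x(t)\to0$ as $(x(0),y(0))\to(0,Z)$.

\emph{Step 3: $y$ follows $\bar y$.} Let $q=\bar y/y-1$. Releases do not increase $|q|$, and between them
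\[
q'=-b(\bar y-x)q+bx .
\]
If $x(s)<K_0$, then $\bar y-x>K_2-K_0>0$ from time $s$ on. Therefore
\[
|q(t)|\le|q(s^+)|\,e^{-b(K_2-K_0)(t-s)}+\frac{\sup_{\sigma\ge s}x(\sigma)}{K_2-K_0}\qquad(t>s).
\]
Letting $t\to\infty$ and then $s\to\infty$ gives $q\to0$, so $y-\bar y\to0$. Taking $s=0$ shows that $\sup_{t>0}|q(t)|\to0$ as $(x(0),y(0))\to(0,Z)$. Together with Step 2, this proves global attraction and Lyapunov stability.

(b) Let $x(0)>0$ and $\ell=\limsup x$. If $\ell\ge K_0$, the bound is clear. If $\ell<K_0$, then $G(x(t))$ is bounded above for large $t$, so \eqref{eq:G} and \eqref{eq:lower} give $H(\ell)\ge m$. This rearranges to the stated bound. The bound does not depend on the initial data, so $(0,\overline S_2)$ is unstable.
\end{proof}

\begin{corollary}\label{cor:false}
Fix any admissible parameters. Condition \eqref{eq:old} holds for some $u$ exactly when
\[
\tau<\frac1{r_2}\ln\frac{K_1}{K_1-K_2}.
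\]
For each such $\tau$ and all sufficiently large $u$, condition \eqref{eq:old} holds and $(0,\overline S_2)$ is unstable. In particular, \cite[Theorem 6]{AOS} is false.
\end{corollary}

\begin{proof}
Condition \eqref{eq:old} says that $Z>K_1$. By \eqref{eq:R}, as $u\to\infty$ we have $m\to\infty$, and $Z$ increases strictly to $K_2/(1-e^{-r_2\tau})$. This limit exceeds $K_1$ exactly for the stated $\tau$. Now apply Theorem~\ref{thm:main}(b).
\end{proof}

\begin{remark}
The instability can be checked independently of Lemma~\ref{lem:avg}. Linearizing the first equation of \eqref{eq:model} at $(0,\overline S_2)$ gives $x'=a(\bar y-L)x$, whose multiplier over one period is $e^{a\tau(m-L)}$.

The argument in \cite{AOS} breaks at two points. It uses an upper bound on $S_2$ where a lower bound is needed. It also treats $S_1/K_0-1$ as positive for all time, although this factor is eventually negative along any solution with $S_1\to0$.
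\end{remark}

\subsection{A method to select $u$}

Suppose that $d\ge K_0$. By \eqref{eq:R}, the hypothesis of Theorem~\ref{thm:main}(a) becomes
\begin{equation}\label{eq:window}
R_\tau(K_*)<u\le R_\tau(L).
\end{equation}
Since $K_2<K_*<L$, this interval is nonempty for every period $\tau$. Its right endpoint is sharp. The exact left endpoint is determined by a single initial condition.

\begin{proposition}\label{prop:exact}
Let $d\ge K_0$ and fix $\tau>0$. Let $u_c$ be the infimum of those $u>0$ for which the solution starting at $(K_*,0)$ has $S_1(t)<K_0$ at some time. Then $u_c\le R_\tau(K_*)$, and $(0,\overline S_2)$ is globally asymptotically stable if and only if $u_c<u\le R_\tau(L)$.
\end{proposition}

The proof is in Appendix~\ref{app:B}. For $d\ge K_0$, this accounts for every case in which the conclusion of \cite[Theorem 6]{AOS} is true.

\section{Numerical Results}\label{sec:num}

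The numbers in this section come from closed formulas and involve no simulation. The data of \cite[Table 1]{AOS} are
\begin{gather*}
\psi_1=0.32667,\quad \delta_1=0.03333,\quad \psi_2=0.21333,\quad \delta_2=0.06666,\\
K_0=30,\quad K_1=374,\quad K_2=300 .
\end{gather*}
They give $b=0.0004889$, $d\approx42.49>K_0$, $K_b\approx33.33$, $K_*\approx413.17$ and $L\approx458.99$.

\subsection{Two counterexamples}

\begin{example}[instability]\label{ex:1}
Take $\tau=7$ and $u=300$, a schedule reported as globally stable in \cite[Section 5.1]{AOS}. Since $u=K_2$, equation \eqref{eq:Z} of Appendix~\ref{app:A} gives
\[
Z=\frac{300}{\sqrt{1-e^{-7r_2}}}\approx374.47>K_1,
\]
so \eqref{eq:old} holds. However,
\[
m=K_2+\frac1{b\tau}\ln\Big(1+\frac uZ\Big)\approx471.9>L .
\]
By Theorem~\ref{thm:main}(b), every solution with $S_1(0)>0$ has $\limsup S_1>6.9$. Step 1 of the proof shows that $S_1$ does fall below $30$, which can look like extinction on a plot.
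\end{example}

\begin{example}[local stability without global attraction]\label{ex:2}
Take $\tau=0.1$ and $u=1.4$. Periodicity gives $u=\int_0^\tau b\bar y(\bar y-300)$, where $Z\le\bar y\le Z+1.4$. Since
\[
b\tau\cdot375.4\cdot75.4<1.39\qquad\text{and}\qquad b\tau\cdot377\cdot77>1.41,
\]
we have $374<Z<377$. So \eqref{eq:old} holds and $m<L$. Steps 2 and 3 do not use $m>K_*$, and they show that $(0,\overline S_2)$ is locally asymptotically stable.

Now let $Q=\{x\ge100,\ 0\le y\le298\}$. On the side $x=100$ of $Q$,
\[
x'/x\ge\tfrac73(\psi_1-398a)-\delta_1>0.0005 .
\]
At points of $Q$ with $y\ge296.6$,
\[
y'\le-b\cdot296.6\cdot96.6<-14 .
\]
So a solution that is in $Q$ just after a release stays in $Q$ and ends the period with $y\le296.6$. The next release leaves it in $Q$. The solution starting at the resident equilibrium $(K_*,0)$ therefore has $S_1(t)\ge100$ for all $t$. In particular, $K_*$ cannot be replaced by $K_1$ in Theorem~\ref{thm:main}(a).
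\end{example}

\subsection{Release sizes that guarantee elimination}

Table~\ref{tab} compares \eqref{eq:old} with \eqref{eq:window}. The schedules $(\tau,u)=(3,80)$, $(7,200)$ and $(14,600)$ were seen to succeed in the simulations of \cite[Section 5.1]{AOS}, although the last two violate \eqref{eq:old}. Theorem~\ref{thm:main} proves global stability for all three. The schedules $(7,300)$ and $(14,43760)$, also reported there as successful, make $(0,\overline S_2)$ unstable.

\begin{table}[ht]
\centering
\caption{Integer release sizes for the data of \cite{AOS}.}\label{tab}
\begin{tabular}{cccc}
\toprule
$\tau$ & Condition \eqref{eq:old} holds & Globally stable by Theorem~\ref{thm:main}(a) & Unstable by Theorem~\ref{thm:main}(b)\\
\midrule
$3$ & $u\ge60$ & $70\le u\le108$ & $u\ge109$\\
$7$ & $u\ge297$ & $168\le u\le267$ & $u\ge268$\\
$14$ & never & $379\le u\le648$ & $u\ge649$\\
\bottomrule
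\end{tabular}
\end{table}

\section{Final Remarks}\label{sec:final}

In model \eqref{eq:model}, the released species harms the resident when $S_1>K_0$ and helps it when $S_1<K_0$, because the Allee factor multiplies the competition term. The upper limit on $u$ comes from this modeling choice and need not describe real mosquitoes. A general warning about inserting such factors into competition equations appears in \cite{KA}. Changing the model below $K_0$ would not rescue condition \eqref{eq:old}, however, since the persistent solution of Example~\ref{ex:2} never enters that region.

Two questions remain open here. For $d\ge K_0$, we have no closed formula for $u_c$. For $d<K_0$, the condition in Theorem~\ref{thm:main}(a) is only shown to be sufficient. Its range is nonempty when $d\ge K_0/4$, because the upper bound is then at least $L-d>K_*$, but it can be empty for smaller $d$. We have not examined the finite-horizon control problem of \cite{AOS}.

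\appendix

\section{Proof of Proposition~\ref{prop:per}}\label{app:A}

\begin{proof}
When $x=0$, the quantity $1/y-1/K_2$ decays at rate $r_2$ between releases. So the solution with $y(0)=Z>0$ is $\tau$-periodic exactly when
\[
\frac1Z-\frac1{K_2}=e^{-r_2\tau}\Big(\frac1{Z+u}-\frac1{K_2}\Big),
\]
that is, when
\begin{equation}\label{eq:Z}
1-e^{-r_2\tau}\frac Z{Z+u}=\big(1-e^{-r_2\tau}\big)\frac Z{K_2}.
\end{equation}
As $Z$ runs over $(0,\infty)$, the left side decreases from $1$ to $1-e^{-r_2\tau}$, and the right side increases from $0$ to $\infty$. Hence there is exactly one root, and it exceeds $K_2$. The corresponding solution $\bar y$ stays above $K_2$, so it decreases between releases.

Integrating $(\ln\bar y)'=r_2-b\bar y$ over one period gives $Z/(Z+u)=e^{r_2\tau-b\tau m}$. Together with \eqref{eq:Z}, this yields \eqref{eq:R}. Both factors in the numerator of $R_\tau(m)$ are positive and increasing for $m>K_2$, and the first runs from $0$ to $\infty$. This gives the last claim.
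\end{proof}

\section{Proof of Proposition~\ref{prop:exact}}\label{app:B}

\begin{proof}
Let $E$ be the set whose infimum is $u_c$. It is open by continuous dependence on $u$, and it contains $(R_\tau(K_*),\infty)$ by Step 1 of the proof of Theorem~\ref{thm:main}. Global stability implies $u\in E$, and hence $u>u_c$. It also implies $u\le R_\tau(L)$, by Theorem~\ref{thm:main}(b).

Conversely, let $u_c<u\le R_\tau(L)$. By Steps 2 and 3, it suffices to rule out a solution $(x,y)$ with $x>K_0$ for all time. Suppose that there is one.

First, $x(k\tau)\le K_*$ for some $k$. Otherwise $x>K_*$ for all time, because the region $x\le K_*$ is forward invariant, and then \eqref{eq:G} gives $(G(x))'\ge y$. Now $y$ has a positive lower bound for $t>0$, since $y(k\tau^+)\ge u$ for every $k$ and $y'/y$ is bounded. So $G(x)\to\infty$, which is impossible for $x>K_*$.

Fix such a $k$, and choose $u_0\in E$ with $u_0<u$. Let $(X,Y)$ be the solution from $(K_*,0)$ with release size $u_0$, and let $T$ be the first time at which $X=K_0$. We use Kamke's classical order argument \cite{Kamke}. On $[0,T]$ put
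\[
w(t)=\big(X(t)-x(k\tau+t),\ y(k\tau+t)-Y(t)\big).
\]
On the convex region $\{x\ge K_0,\ y\ge0\}$, the off-diagonal entries of the Jacobian of the vector field are $ax(1-x/K_0)\le0$ and $-by\le0$. By the mean value formula, between releases $w$ solves a linear system whose off-diagonal coefficients are nonnegative. Such a system preserves the nonnegative quadrant. Since $w(0)\ge0$ and each jump of $w$ equals $(0,u-u_0)$, we obtain $w(T)\ge0$. Thus $x(k\tau+T)\le K_0$, a contradiction.
\end{proof}

\end{document}
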